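# On the worst-case order of affine scaling inexact dogleg methods at boundary solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The affine scaling inexact dogleg method of Bellavia, Macconi and Pieraccini is studied near a solution on the boundary of the feasible box. The elliptical Coleman–Li trust-region is used, with two adjustments to the rules that keep the iterates interior. The iterates are assumed to converge to a solution with $m$ active bounds, where the Jacobian is nonsingular and locally Lipschitz. For forcing terms $\eta_k=\|F_k\|^t$ and step back $1-\alpha_k=\|F_k\|^q$, with $0<t\le 1$ and $q>t$, the worst-case R-order is shown to be exactly
$$(1+t)^{1/(1+m\nu(t,q))}$$
for an explicit function $\nu$. As a function of $q$, $\nu$ vanishes for $q\le 2t(1+t)$ and is a devil's staircase beyond that value. For arbitrary $\eta_k\to0$ and $\alpha_k\to1$, Q-superlinear convergence is proved when $\eta_k^2+\|F_k\|^2=o(1-\alpha_k)$, with no hypothesis on the scaled Newton steps. With the second Eisenstat–Walker forcing term and $1-\alpha_k=\|F_k\|^q$, convergence can be merely linear, even on a linear system.

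**Key words:** bound-constrained equations, affine scaling, dogleg methods, inexact Newton methods, order of convergence, devil's staircase.

## 1 Introduction

This paper concerns the speed of affine scaling trust-region methods for the problem
$$F(x)=0,\qquad x\in\Omega=\{x\in\mathbb R^n : l\le x\le u\}. \tag{1}$$
Here $F$ is continuously differentiable on an open set containing $\Omega$ and takes values in $\mathbb R^n$. The bounds satisfy $l<u$ and may be infinite.

Such methods descend from the work of Coleman and Li [8]. They were developed for (1) in [2, 4] and, for large systems, in [5, 3, 6]. Our starting point is the inexact dogleg method of Bellavia, Macconi and Pieraccini [3], which builds on [16]. An inexact Newton step with forcing term $\eta_k$ is projected onto $\Omega$ and shortened by a factor $\alpha_k<1$. The linear model is then minimized, within the trust-region, along the line through this step and a scaled Cauchy step.

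For the elliptical trust-region, the rates stated in [3, Theorem 3.3] rest on the hypothesis that the Newton steps tend to zero in the scaled norm. A hypothesis of this kind also appears in [5]. It is automatic at interior solutions, but on the boundary the scaled norm degenerates. Fast convergence at such solutions is obtained in [11] for a local method without trust-region, and in [12] by trying a projected Newton step before the trust-region step. We are not aware of a rate for the elliptical inexact dogleg that avoids the hypothesis.

Both $\eta_k$ and $1-\alpha_k$ enter the estimates of [3] as errors, which suggests making both small. We ask *how little one may step back for a given accuracy of the Newton step, and what order remains if one steps back less.*

The two parameters turn out to compete. A projected step can multiply the distance to an active bound by $1-\alpha_k$. Once this distance falls below the squared error of the Newton point, the ellipsoid may be too thin to contain a step pointing into the interior. An iteration is then lost, and the distance is replaced by roughly its square root. The order of the method depends on how often this can happen.

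We determine this frequency for the method as specified in Section 2, along sequences converging to a nonsingular solution with locally Lipschitz Jacobian and $m\ge1$ active bounds. For $\eta_k=\|F_k\|^t$ and $1-\alpha_k=\|F_k\|^q$, where $0<t\le1$ and $q>t$, the worst-case R-order is
$$(1+t)^{1/(1+m\nu)},\qquad \nu=\nu(t,q)=\sup\Big\{\mu>0:\ q\sum_{h\ge1}\frac{2^{-\lceil h\mu\rceil}}{(1+t)^{h+1}}>1\Big\}, \tag{2}$$
with $\sup\emptyset=0$. Thus the classical order $1+t$ of inexact Newton methods [9] is guaranteed precisely when $q\le2t(1+t)$. For larger $q$ the order decreases continuously, yet it is locally constant almost everywhere.

We also give a rule for $\alpha_k$ that restores the unconstrained rate for every forcing sequence tending to zero. Finally, we show that the second forcing term of Eisenstat and Walker [10] can give only linear convergence when $1-\alpha_k$ is a power of $\|F_k\|$.

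Staircases of this kind are known for rotation numbers of piecewise affine contractions [13, 14], and the series in (2) is of the Hecke–Mahler type used by Laurent and Nogueira [14]. Our contribution is to show that such a contraction governs the worst case of the dogleg method. The proofs do not rely on those papers.

Section 2 describes the method. Section 3 proves the guaranteed rates, and Section 4 shows that they are attained. Section 5 contains some closing comments.

### 1.1 Notation

The 2-norm is written $\|\cdot\|$. We put $f=\frac12\|F\|^2$, $F_k=F(x_k)$, $F_k'=F'(x_k)$ and $e_k=\|F_k\|$. The letters $c$ and $C$ denote positive constants that do not depend on $k$ and may change from line to line. The R-order of a sequence $x_k\to x^*$ is $\liminf_k\big|\log\|x_k-x^*\|\big|^{1/k}$; see [15].

## 2 The method

The Coleman–Li scaling is the diagonal matrix with entries
$$v_i(x)=\begin{cases}u_i-x_i&\text{if }(\nabla f(x))_i<0,\ u_i<\infty,\\ x_i-l_i&\text{if }(\nabla f(x))_i>0,\ l_i>-\infty,\\ \min\{x_i-l_i,u_i-x_i\}&\text{if }(\nabla f(x))_i=0\text{ and one of }l_i,u_i\text{ is finite},\\ 1&\text{otherwise.}\end{cases}$$
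Let $x_k\in\operatorname{int}(\Omega)$. Let $D_k$ be this matrix at $x_k$, or another positive diagonal matrix (see Assumption 2), and set $G_k=D_k^{-1/2}$. The model is $M_k(p)=\|F_k+F_k'p\|$ and the trust-region is $\|G_kp\|\le\Delta_k$.

The inexact Newton step is any vector $p_k^{IN}$ such that
$$\|F_k+F_k'p_k^{IN}\|\le\eta_ke_k . \tag{3}$$
With $P$ the projection onto $\Omega$ and $\alpha_k\in(0,1)$, we set
$$\bar p_k=\alpha_k\big(P(x_k+p_k^{IN})-x_k\big). \tag{4}$$

Fix $\theta\in(0,1)$ and let $d_k=-D_k\nabla f_k$. Let $\tau_k'$ minimize $M_k(\tau d_k)$ in the trust-region, and let $\lambda_k\le\infty$ be the stepsize from $x_k$ to the boundary of $\Omega$ along $d_k$. The Cauchy step is
$$p_c=\tau_kd_k,\qquad \tau_k=\min\{\tau_k',\theta\lambda_k\}. \tag{5}$$

Next, consider $p(\gamma)=(1-\gamma)p_c+\gamma\bar p_k$ and $\phi(\gamma)=M_k(p(\gamma))$. Let $\gamma_-\le0\le\gamma_+$ delimit the values of $\gamma$ for which $p(\gamma)$ is in the trust-region. Let $\bar\gamma_-<0<\bar\gamma_+$ delimit those for which $x_k+p(\gamma)\in\Omega$. The trial step is $p_k=p(\gamma_k)$, where $\gamma_k$ minimizes $\phi$ on
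$$I_k=[\gamma_-,\gamma_+]\cap[\theta\bar\gamma_-,\max\{1,\theta\bar\gamma_+\}]. \tag{6}$$
If $\bar p_k=p_c$ we take $\gamma_k=1$.

> **INEXACT DOGLEG METHOD**
>
> Data: $x_0\in\operatorname{int}(\Omega)$, $\Delta_{min}>0$, and $\beta,\delta,\theta\in(0,1)$. For $k=0,1,\dots$
>
> 1. Choose $\Delta_k\ge\Delta_{min}$, $\eta_k\in[0,1)$ and $\alpha_k\in(0,1)$.
> 2. Compute $p_k^{IN}$ and $\bar p_k$ from (3) and (4).
> 3. Compute $p_k$ from (5) and (6).
> 4. If $e_k-\|F(x_k+p_k)\|<\beta\,(e_k-M_k(p_k))$, replace $\Delta_k$ by $\delta\Delta_k$ and return to 3.
> 5. Set $x_{k+1}=x_k+p_k$.

This is the AS_ID method of [3] with two adjustments.

First, the Step Selection procedure of [3] imposes $\gamma\le\theta\bar\gamma_+$ even when $\theta\bar\gamma_+<1$. The proof of [3, Theorem 3.3], however, uses that $\gamma=1$ is available, and (6) makes it so. Some such change is necessary. For $F(x)=x$ on $[0,\infty)$, with exact Newton steps, $\alpha_k>\theta$ and small $x_k$, the literal rule gives $x_{k+1}=(1-\theta)^2x_k$.

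Second, in [3] the Cauchy step is cut to $\theta\lambda_kd_k$ only when $\tau_k'\ge\lambda_k$. Rule (5) also cuts it when $\theta\lambda_k<\tau_k'<\lambda_k$. Section 3 uses this safeguard, while the examples of Section 4 do not depend on it.

## 3 Convergence analysis

Section 3.1 shows that near the solution there are only two kinds of iterations. Section 3.2 treats general parameter sequences, and Section 3.3 proves that the order is at least (2). We make the following assumptions throughout this section.

**Assumption 1:** The method generates an infinite sequence, with $F_k\neq0$, converging to a solution $x^*$ of (1). The matrix $F'(x^*)$ is nonsingular and $F'$ is Lipschitz continuous near $x^*$. The set $\mathcal A=\{i: x_i^*\in\{l_i,u_i\}\}$ has $m\ge1$ elements.

**Assumption 2:** There is $\kappa>0$ such that $(D_k)_{ii}\ge\kappa v_i(x_k)$ for all $i$ and $k$.

**Assumption 3:** $\eta_k\to0$ and $\alpha_k\to1$.

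After translating and reflecting the coordinates, we may suppose that $x^*=0$ and that $l_i=0$ for $i\in\mathcal A$. All estimates below are meant for large $k$.

### 3.1 Technical results

Put $\epsilon_k=\eta_k+(1-\alpha_k)+e_k$. By Assumption 1, we have $ce_k\le\|x_k\|\le Ce_k$ and $F_k=F_k'x_k+O(e_k^2)$, and $(F_k')^{-1}$ is bounded. Hence (3) gives $\|x_k+p_k^{IN}\|\le C\epsilon_ke_k$. Since $\|P(x)\|\le\|x\|$ and
$$x_k+\bar p_k=(1-\alpha_k)x_k+\alpha_kP(x_k+p_k^{IN}),$$
we obtain
$$\|x_k+\bar p_k\|\le C\epsilon_ke_k,\qquad \phi(1)\le C\epsilon_ke_k. \tag{7}$$

The entry $v_i(x_k)$ is bounded away from zero unless $i\in\mathcal A$ and $(\nabla f_k)_i\ge0$. In that case it equals $(x_k)_i$. Using $|(p_k^{IN})_i|\le(x_k)_i+C\epsilon_ke_k$ for $i\in\mathcal A$, we find
$$\|G_kp_k^{IN}\|^2\le C\Big(e_k+\sum_{i\in\mathcal A}\frac{\epsilon_k^2e_k^2}{(x_k)_i}\Big). \tag{8}$$

We first show that the radius is not reduced near the solution, however thin the trust-region is.

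**Lemma 3.1** *If $x_k$ is close enough to $x^*$, the first trial step is accepted. Moreover $\|p_k\|\le Ce_k$, $e_{k+1}<e_k$ and $e_{k+1}\le M_k(p_k)+Ce_k^2$.*

**Proof.** Suppose that $\hat s$ minimizes $\|a+sb\|$ and that $s$ lies between $0$ and $\hat s$. Then
$$\|a\|^2-\|a+sb\|^2=s(2\hat s-s)\|b\|^2\ge\|sb\|^2 .$$
Applying this to the choices of $\tau_k$ and $\gamma_k$ gives
$$e_k^2-M_k(p_k)^2\ge\|F_k'p_c\|^2+\|F_k'(p_k-p_c)\|^2\ge\tfrac12\|F_k'p_k\|^2 .$$
Thus $\|p_k\|\le Ce_k$. The predicted reduction $e_k-M_k(p_k)$ is positive, because $p_c\ne0$, and it is at least $c\|p_k\|^2/e_k$. It differs from the actual reduction by at most $C\|p_k\|^2$. The ratio of the two is therefore at least $1-Ce_k$, and all claims follow. □

We call iteration $k$ *blocked* if $\gamma_k=\gamma_+<1-\epsilon_k$, and *regular* otherwise.

**Lemma 3.2** *A regular iteration satisfies*
$$e_{k+1}\le C\epsilon_ke_k,\qquad (x_{k+1})_i\ge(1-\alpha_k)(x_k)_i\quad(i\in\mathcal A). \tag{9}$$
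*A blocked iteration satisfies*
$$\frac{(x_{k+1})_i}{e_{k+1}}\ge c\,\frac{(x_k)_i}{e_k}\quad(i\in\mathcal A), \tag{10}$$
*and there is an index $i=i(k)\in\mathcal A$ for which*
$$(x_k)_i\le C\epsilon_k^2e_k^2,\qquad (x_{k+1})_i\ge c\sqrt{(x_k)_i}. \tag{11}$$

**Proof.** For $i\in\mathcal A$, (4) and (5) give
$$(x_k+\bar p_k)_i\ge(1-\alpha_k)(x_k)_i,\qquad (x_k+p_c)_i\ge(1-\theta)(x_k)_i. \tag{12}$$
If $\gamma_k\notin[0,1]$, then $x_k+p(\gamma_k/\theta)\in\Omega$ by (6), and so $(x_{k+1})_i\ge(1-\theta)(x_k+p_c)_i$. In all cases, therefore,
$$(x_{k+1})_i\ge\min\{(1-\theta)^2,1-\alpha_k\}\,(x_k)_i .$$
Since $\alpha_k\to1$, this is the second part of (9). Also, by convexity and (7),
$$\phi(\gamma)\le(1-\gamma)e_k+C\epsilon_ke_k\qquad(0\le\gamma\le1). \tag{13}$$

Let the iteration be regular. If $\gamma_+\ge1$, then $1\in I_k$ and $\phi(\gamma_k)\le\phi(1)$. If $\gamma_+<1$, then $\gamma_+$ is the right endpoint of $I_k$, and there are two possibilities. Either $\gamma_k<\gamma_+$, and convexity again gives $\phi(\gamma_k)\le\phi(1)$, or $\gamma_k=\gamma_+\ge1-\epsilon_k$, and (13) applies. In each case $\phi(\gamma_k)\le C\epsilon_ke_k$, so Lemma 3.1 yields the first part of (9).

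Let the iteration be blocked. Then (13) and Lemma 3.1 give $e_{k+1}\le C(1-\gamma_k)e_k$. On the other hand, (12) gives $(x_{k+1})_i\ge(1-\gamma_k)(1-\theta)(x_k)_i$. This proves (10).

Since $\|G_kp_k\|=\Delta_k\ge\Delta_{min}$, some index $i$ satisfies $(p_k)_i^2\ge c\,v_i(x_k)$. As $p_k\to0$, this forces $i\in\mathcal A$, $(\nabla f_k)_i\ge0$ and $v_i(x_k)=(x_k)_i$. Hence
$$|(p_k)_i|\ge c\sqrt{(x_k)_i}>(x_k)_i,$$
and feasibility implies $(p_k)_i>0$. This gives the second part of (11). Finally, $(p_c)_i\le0$ and $0\le\gamma_k<1$, so
$$c\sqrt{(x_k)_i}\le(p_k)_i\le(\bar p_k)_i\le\|x_k+\bar p_k\| .$$
The first part of (11) now follows from (7). □

### 3.2 Superlinear convergence

A lower bound on the step back can replace the hypothesis on the scaled Newton steps.

**Theorem 3.1** *Let Assumptions 1–3 hold, and suppose that*
$$\eta_k^2+e_k^2=o(1-\alpha_k). \tag{14}$$
*Then only finitely many iterations are blocked, $\|G_kp_k^{IN}\|\to0$, and $e_{k+1}\le C\epsilon_ke_k$. In particular, convergence is Q-superlinear.*

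**Proof.** By (14), $\epsilon_k^2=o(1-\alpha_k)$. Put
$$w_{k,i}=\frac{e_k^2}{(x_k)_i},\qquad W_k=\prod_{i\in\mathcal A}\max\{1,w_{k,i}\}.$$
At a regular iteration, (9) gives $w_{k+1,i}\le w_{k,i}/2$ for all $i\in\mathcal A$. Hence $W_{k+1}\le W_k$.

At a blocked iteration, (10) and $e_{k+1}<e_k$ give $w_{k+1,i}\le Cw_{k,i}$ for all $i\in\mathcal A$. For $i=i(k)$, (11) gives $w_{k,i}\ge c\epsilon_k^{-2}$ and $w_{k+1,i}\le Ce_k\sqrt{w_{k,i}}$. It follows that
$$\max\{1,w_{k+1,i}\}\le\sqrt{w_{k,i}}\le C\epsilon_kw_{k,i},$$
and so $W_{k+1}\le C\epsilon_kW_k\le W_k/2$.

Since $W_k\ge1$, only finitely many iterations are blocked. Then $w_{k,i}\to0$, and (8) and (9) complete the proof. □

For instance, the rule
$$\alpha_k=\max\{0.95,\,1-\eta_k-e_k\} \tag{15}$$
gives $e_{k+1}=O((\eta_k+e_k)e_k)$ for every forcing sequence tending to zero. This is the usual estimate for unconstrained inexact Newton methods.

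### 3.3 Order of convergence: main result

For $0<t\le1$ we put $\sigma=1+t$ and
$$S(\mu)=\sum_{h\ge1}\sigma^{-h-1}2^{-\lceil h\mu\rceil}\qquad(\mu>0),$$
so that $\nu(t,q)=\sup\{\mu>0:qS(\mu)>1\}$.

**Proposition 3.1** *For fixed $t$, the function $q\mapsto\nu(t,q)$ is continuous, nondecreasing and unbounded. It vanishes exactly for $q\le2t\sigma$. It takes each positive rational value on an interval of positive length, and these intervals cover almost all of $(2t\sigma,\infty)$. Moreover,*
$$qS(\mu)>1\quad\text{for }0<\mu<\nu,\qquad qS(\mu)<1\quad\text{for }\mu>\nu. \tag{16}$$

**Proof.** The series is a uniformly convergent sum of nonincreasing, left-continuous step functions. The $h$-th of them jumps at the positive multiples of $1/h$. So $S$ jumps at every positive rational and is strictly decreasing, which gives (16). Further, $S(0+)=1/(2t\sigma)$ and $S(\infty)=0$.

For $\mu>0$ we have $\nu(t,q)=\mu$ exactly when $S(\mu+)\le1/q\le S(\mu)$. Thus $\nu$ is nondecreasing with range $[0,\infty)$, hence continuous, and it vanishes exactly for $q\le2t\sigma$. Summing term by term shows that the jumps of $S$ add up to $S(0+)$. The intervals $[S(\mu+),S(\mu)]$ with $\mu$ rational therefore cover almost all of $(0,S(0+))$. □

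**Theorem 3.2** *Let Assumptions 1 and 2 hold. Suppose that, for some $0<t\le1$ and $q\ge t$,*
$$\eta_k\le Ce_k^t,\qquad ce_k^q\le1-\alpha_k\le Ce_k^t .$$

*(i) The R-order of $\{x_k\}$ is at least $(1+t)^{1/(1+m\nu(t,q))}$.*

*(ii) If $q<2t(1+t)$, then $\|G_kp_k^{IN}\|\to0$ and $e_{k+1}=O(e_k^{1+t})$.*

**Proof.** Assumption 3 holds and $\epsilon_k\le Ce_k^t$. Put
$$a_k=-\log e_k,\qquad \ell_{k,i}=-\frac{\log(x_k)_i}{a_k}\quad(i\in\mathcal A).$$
The sequence $a_k$ increases to infinity. At a regular iteration, (9) gives
$$a_{k+1}\ge\sigma a_k-C,\qquad \ell_{k+1,i}\le(1+o(1))\,\frac{\ell_{k,i}+q}{\sigma}. \tag{17}$$

At a blocked iteration, (10) gives $a_{k+1}(\ell_{k+1,i}-1)\le a_k(\ell_{k,i}-1)+C$. The right-hand side is nonnegative if $C$ is large enough, because $(x_k)_i\le Ce_k$. Dividing by $a_{k+1}\ge a_k$, and using (11) for $i(k)$, we obtain
$$\ell_{k+1,i}\le\ell_{k,i}+o(1)\quad(i\in\mathcal A), \tag{18}$$
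$$\ell_{k,i}\ge2\sigma-o(1),\qquad \ell_{k+1,i}\le\tfrac12\ell_{k,i}+o(1)\quad(i=i(k)). \tag{19}$$

The positive quantity $R_k=\sum_{i\in\mathcal A}\ell_{k,i}$ therefore drops by at least $1$ at a blocked iteration. At a regular one, $R_{k+1}\le\sigma'(R_k+mq)$ with a fixed $\sigma'<1$. Hence $R_k$ is bounded, and so is the number of consecutive blocked iterations.

Let $k_1<k_2<\cdots$ be the regular iterations, from some large index on. Fix $i\in\mathcal A$. Let $n_j$ be the number of $k$ with $k_j<k<k_{j+1}$ and $i(k)=i$. Define
$$L_j=\ell_{k_j,i},\qquad T_j=2^{-n_j}\frac{L_j+q}{\sigma},\qquad N_{j,h}=n_j+\dots+n_{j-h+1}.$$
From (17)–(19),
$$L_{j+1}\le T_j+o(1). \tag{20}$$
If $n_j\ge1$, the last iteration $k$ counted by $n_j$ satisfies $2\sigma-o(1)\le\ell_{k,i}\le2T_j+o(1)$. Thus
$$T_j\ge\sigma-o(1)\qquad\text{whenever }n_j\ge1. \tag{21}$$

We prove (ii) first. By (20), $\limsup L_j\le q/t<2\sigma$. Hence $n_j\ge1$ implies $T_j\le q/(2t)+o(1)$, which contradicts (21) for large $j$. So all iterations are eventually regular, and $\limsup_k\ell_{k,i}<2\sigma$ for each $i\in\mathcal A$. Now (ii) follows from (8) and (9).

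To prove (i), we iterate (20). For each fixed $H$,
$$T_j\le q\sum_{h=1}^H\sigma^{-h}2^{-N_{j,h}}+C\sigma^{-H}+o(1), \tag{22}$$
where $C$ does not depend on $H$. Let $\mu>\nu$. By (16), we can choose $H$ so that $\sigma qS(\mu)+C\sigma^{-H}<\sigma$.

Suppose that $N_{j,h}\ge h\mu$ for all $h\le H$. Then $n_j\ge1$ and, since the $N_{j,h}$ are integers, $N_{j,h}\ge\lceil h\mu\rceil$. For large $j$, (22) then contradicts (21). Hence every large $j$ ends a block of at most $H$ consecutive indices on which the mean of the $n_j$ is below $\mu$. Removing such blocks one after another, backwards from $J$, we get
$$n_1+\dots+n_J\le\mu J+O(1).$$

Summing over $i\in\mathcal A$ gives $k_J\le(1+m\mu)J+O(1)$. By (17) and the monotonicity of $a_k$, we also have $a_{k_J}\ge c\sigma^J$. Therefore $a_k\ge c\,\sigma^{k/(1+m\mu)}$. Letting $\mu$ decrease to $\nu$ proves (i). □

## 4 Worst-case examples

We now show that the order in Theorem 3.2 cannot be improved, and we examine adaptive forcing terms. We use the Coleman–Li scaling and a constant radius $\Delta_k=\Delta$. The radius update in [3, Section 4.1] also keeps the radius constant when the steps are short and accepted.

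### 4.1 The test problem

Let $x=(y,z)\in\mathbb R^2\times\mathbb R^m$ and
$$F(x)=Ax,\qquad A=\operatorname{diag}(1,\sqrt3,1,\dots,1),\qquad\Omega=\{z\ge0\}. \tag{23}$$
The solution $x^*=0$ has $m$ active bounds. The model is exact, so all trial steps are accepted, and $D_k=\operatorname{diag}(1,1,z_1,\dots,z_m)$. The free variables keep the Cauchy step from being too good, through the classical zigzag of steepest descent [1].

For $x_k=(y,z)$ we write $\|y\|_*^2=y_1^2+3y_2^2$, $s=|3y_2/y_1|$ and $\omega_k=|\log s|$. We work with interior points such that
$$\|z\|\le e_k/2,\qquad\omega_k\le\log2, \tag{24}$$
and with $e_k$ below a threshold depending only on $m$, $\theta$ and $\Delta$.

Here $d_k=-(y_1,3y_2,z_1^2,\dots,z_m^2)$, and the unconstrained minimizer of the model along $d_k$ has stepsize
$$\tau=\frac{y_1^2+9y_2^2+\sum z_i^3}{y_1^2+27y_2^2+\sum z_i^4}=\frac{1+s^2}{1+3s^2}+O(e_k).$$
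Since $\|\tau G_kd_k\|=O(e_k)$ and $\lambda_k\ge1/e_k$, we have $\tau_k=\tau$. The Cauchy point $(y^c,z^c)$ is given by
$$y^c=((1-\tau)y_1,(1-3\tau)y_2),\qquad z_i^c=(1-\tau z_i)z_i .$$
Up to errors $O(e_k)$, the passage from $y$ to $y^c$ replaces $s$ by $1/s$ and multiplies $\|y\|_*^2$ by
$$\frac{4}{10+3s^2+3s^{-2}}\in\Big[\frac{16}{91},\frac14\Big].$$
Hence $\frac25\|y\|_*\le\|y^c\|_*\le\frac35\|y\|_*$, and (24) gives
$$e_k/3\le\|y^c\|_*\le3e_k/5,\qquad e_k/3\le\phi(0)\le3e_k/4. \tag{25}$$

**Lemma 4.1** *Let $x_k=(y,z)$ be as above, and write $x_{k+1}=(y^+,z^+)$. Let $\xi$ satisfy*
$$\xi\le\min\{\eta_k,1/4\},\qquad1-\alpha_k\le\min\{\xi/10,(1-\theta)/2\}.$$

*(a) There is a step satisfying (3) for which*
$$z^+=(1-\alpha_k)z,\qquad\xi e_k/3\le e_{k+1}\le\xi e_k .$$

*(b) If $\sqrt{z_i}\le\xi e_k/(40\Delta)$ for some $i$, there is a step satisfying (3) for which*
$$\tfrac12\Delta\sqrt{z_i}\le z_i^+\le2\Delta\sqrt{z_i},\qquad\tfrac12z_j\le z_j^+\le z_j\ \ (j\ne i),\qquad\tfrac14e_k\le e_{k+1}\le\tfrac34e_k .$$

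*In both cases $x_k+p_k^{IN}\in\Omega$, the value $\gamma_k\le1$ is the right endpoint of $I_k$, and $\omega_{k+1}\le\omega_k+Ce_k$.*

**Proof.** Write $\alpha=\alpha_k$, and note that $\alpha\ge39/40$.

(a) Take
$$x_k+p_k^{IN}=\big(\alpha^{-1}(\xi y^c-(1-\alpha)y),\,0\big).$$
By (25), the residual is at most $\alpha^{-1}(\frac35+\frac1{10})\xi e_k\le\eta_ke_k$. Moreover $x_k+\bar p_k=(\xi y^c,(1-\alpha)z)$.

We have $\|G_k\bar p_k\|^2=O(e_k)$, so $\gamma_+\ge1$. Further,
$$\bar\gamma_+=\min_i\frac{1-\tau z_i}{\alpha-\tau z_i}\le\frac1\theta,$$
because $1-\alpha\le(1-\theta)/2$. The right endpoint of $I_k$ is therefore $1$. Each component of $x_k+\bar p_k$ is the corresponding component of the Cauchy point times a factor in $(0,1)$. Thus $\phi$ is strictly decreasing on $(-\infty,1]$, and $\gamma_k=1$. The bounds on $e_{k+1}$ follow from (25).

(b) Let $\mathbf 1_i$ be the $i$-th unit vector of $\mathbb R^m$, and take
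$$x_k+p_k^{IN}=\big(-\alpha^{-1}(1-\alpha)y,\ \tfrac12\xi e_k\mathbf 1_i\big).$$
The residual is at most $(\frac19+\frac12)\xi e_k$, and
$$x_k+\bar p_k=\big(0,\ (1-\alpha)z+\tfrac12\alpha\xi e_k\mathbf 1_i\big).$$
Hence $\phi(1)\le\xi e_k\le e_k/4<\phi(0)$. Since $\phi^2$ is quadratic, its minimizer exceeds $1/2$.

For $\gamma\in[0,1]$, the $z_i$-component of $p(\gamma)$ is $\frac12\gamma\alpha\xi e_k+O(z_i)$. The other components contribute $O(e_k)$ to $\|G_kp(\gamma)\|^2$. Therefore
$$\|G_kp(\gamma)\|=\frac{\gamma\alpha\xi e_k}{2\sqrt{z_i}}+O(\sqrt{e_k}).$$
This is below $\Delta$ at $\gamma=0$ and above $\Delta$ at $\gamma=1/10$. So $\gamma_k=\gamma_+\in(0,1/10)$, and $z_i^+=(\Delta+O(\sqrt{e_k}))\sqrt{z_i}$. The remaining bounds follow from (25) and from
$$y^+=(1-\gamma_k)y^c,\qquad z_j^+=(1-\gamma_k)z_j^c+\gamma_k(1-\alpha)z_j,\qquad e_{k+1}\le\phi(0).$$

In both cases $y^+$ is a nonzero multiple of $y^c$, which gives the bound on $\omega_{k+1}$. □

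Steps of both types satisfy $e_{k+1}\le\frac34e_k$. If $\omega_0=0$ and $e_0$ is small, then $\omega_k\le4Ce_0\le\log2$ along any sequence of such steps. We always start in this way, so only the first condition in (24) needs checking.

### 4.2 Sharpness of the order

**Theorem 4.1** *Let $m\ge1$, $0<t\le1$ and $q>t$. Apply the method to (23) with $\eta_k=e_k^t$ and $\alpha_k=1-e_k^q$. There are starting points arbitrarily close to $x^*$, and steps satisfying (3), for which $x_k\to x^*$ and*
$$\lim_{k\to\infty}|\log e_k|^{1/k}=(1+t)^{1/(1+m\nu(t,q))}.$$
*If $q>2t(1+t)$, these sequences satisfy $e_{k+1}\ge e_k/4$ infinitely often.*

**Proof.** Take $\xi=e_k^t$, and start with $e_0$ small and all components of $z$ equal to $e_0^\sigma$. We use the notation $a_k$, $\ell_{k,i}$ from the proof of Theorem 3.2.

If $q\le2t\sigma$, we always take a step of type (a). Then $\|z^+\|\le\xi e_k/20\le e_{k+1}/2$ and $a_{k+1}=\sigma a_k+O(1)$, as required.

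Now let $q>2t\sigma$. We take a step of type (b) whenever some index $i$ permits it, and a step of type (a) otherwise. While (24) holds and the $\ell_{k,i}$ stay bounded, Lemma 4.1 gives the following, up to errors $O(1/a_k)$.

- A step of type (a) is taken only if all $\ell_{k,i}\le2\sigma$. It replaces each $\ell_{k,i}$ by $(\ell_{k,i}+q)/\sigma$.
- A step of type (b) with index $i$ is taken only if $\ell_{k,i}\ge2\sigma$. It halves $\ell_{k,i}$ and leaves the others unchanged.

We claim that all $\ell_{k,i}$ lie in $[\sigma,3+q]$ at $k=0$ and after each step of type (a). This is true at $k=0$. From such a point at most $m(3+q)$ steps of type (b) follow, since each lowers $\sum_i\ell_{k,i}$ by at least $1$. During these steps $\ell_{k,i}\ge\sigma-O(1/a_0)$, so (24) holds. The next step of type (a) brings each $\ell_{k,i}$ into $[1+q/\sigma,\,2+q/\sigma]$, up to $O(1/a_0)$. Since $q/\sigma>2t$, the claim follows by induction.

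Let $k_j$ be the iterations of type (a). For fixed $i$, define $n_j$, $L_j$, $T_j$ and $N_{j,h}$ as before, now counting the steps of type (b) with index $i$. This time $L_{j+1}=T_j+o(1)$ and $L_{j+1}\le2\sigma+o(1)$. Hence, for each fixed $H$,
$$q\sum_{h=1}^H\sigma^{-h}2^{-N_{j,h}}\le2\sigma+o(1). \tag{26}$$

Let $0<\mu<\nu$. By (16), we can choose $H$ so that $q\sum_{h\le H}\sigma^{-h-1}2^{-\lceil h\mu\rceil}>1$. If $N_{j,h}<h\mu$ for all $h\le H$, then $N_{j,h}\le\lceil h\mu\rceil-1$, and (26) fails for large $j$. So every large $j$ ends a block of length at most $H$ with mean at least $\mu$.

Removing blocks as before and summing over $i$, we get $k_J\ge(1+m\mu)J-O(1)$. In particular, steps of type (b) occur infinitely often. Also $a_{k_{j+1}}\le\sigma a_{k_j}+C$, whence $a_{k_J}\le C\sigma^J$. Thus
$$\limsup_k a_k^{1/k}\le\sigma^{1/(1+m\mu)}.$$
Letting $\mu$ increase to $\nu$ and applying Theorem 3.2(i) completes the proof. □

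Theorems 3.2 and 4.1 together establish (2). Summing geometric series shows that, for a positive integer $N$, we have $\nu(t,q)=1/N$ exactly when
$$\frac{t\sigma(2\sigma^N-1)}{\sigma^N-1}\le q\le\frac{t\sigma(2\sigma^N-1)}{\sigma^N-1-t/2}.$$
Table 1 lists some of these intervals.

| $t$ | $\nu=0$ | $\nu=1/3$ | $\nu=1/2$ | $\nu=1$ |
|---|---|---|---|---|
| $1$ | $q\le4$ | $[4.286,\,4.615]$ | $[4.667,\,5.6]$ | $[6,\,12]$ |
| $1/2$ | $q\le1.5$ | $[1.816,\,2.029]$ | $[2.1,\,2.625]$ | $[3,\,6]$ |
| $1/4$ | $q\le0.625$ | $[0.953,\,1.097]$ | $[1.181,\,1.518]$ | $[1.875,\,3.75]$ |

*Table 1: Values of $q$ on which $\nu(t,q)$ is constant, rounded to three decimals.*

The step back used in [3] is $\alpha_k=\max\{0.95,1-e_k\}$, which corresponds to $q=1$. It guarantees R-order $1+t$ exactly when $t\ge(\sqrt3-1)/2\approx0.366$. For $t=1/4$ its worst-case order is $(5/4)^{3/(3+m)}$.

Theorem 4.1 also shows that $\eta_k^2$ in (14) cannot be replaced by $\eta_k^b$ with $b>2$. To see this, take $t$ small and $2t(1+t)<q<\min\{bt,2\}$.

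The loss of order can also occur with exact Newton steps. We show this by interpolating a prescribed sequence of iterates, a device familiar from [7].

**Theorem 4.2** *Let $m\ge1$ and $q>1$. There are a problem (1) and a sequence generated by the method that satisfy Assumptions 1 and 2, with $\eta_k=0$ and $1-\alpha_k=(1+o(1))\|F_k\|^q$, and whose R-order is exactly $2^{1/(1+m\nu(1,q))}$.*

**Proof.** Take the sequence of Theorem 4.1 with $t=1$. Below, $F_k$ and $e_k$ refer to (23). Write $p=p_k^{IN}$ and $b=-A(F_k+Ap)$. Then $b=O(e_k^2)$ and $p=-x_k+O(e_k^2)$.

The vector $w_0=(3y_2,-y_1,0)$ is orthogonal to $d_k$, and $|w_0^Tp|=2|y_1y_2|+O(e_k^3)\ge ce_k^2$. Put
$$w=\frac{w_0}{w_0^Tp},\qquad E_k=bw^T+wb^T-(b^Tp)ww^T .$$
Then $E_k$ is symmetric, $\|E_k\|=O(e_k)$, $E_kp=b$ and $d_k^TE_kd_k=0$. Define
$$J_k=(A^2+E_k)^{1/2}=A+O(e_k),\qquad\tilde F_k=-J_kp=F_k+O(e_k^2).$$

Let $\chi$ be a smooth function supported in the unit ball and equal to $1$ near $0$. Set
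$$\tilde F(x)=Ax+\sum_k\chi\Big(\frac{10A(x-x_k)}{e_k}\Big)\big[\tilde F_k-F_k+(J_k-A)(x-x_k)\big].$$
The terms have disjoint supports, because $e_{k+1}\le\frac34e_k$. The $k$-th term is $O(e_k^2)$, its first derivatives are $O(e_k)$, and its second derivatives are $O(1)$. So $\tilde F'$ is Lipschitz continuous, $\tilde F(0)=0$ and $\tilde F'(0)=A$. Moreover $\tilde F(x_k)=\tilde F_k$ and $\tilde F'(x_k)=J_k$.

For $\tilde F$, the vector $p$ is the exact Newton step at $x_k$. Since $J_k^T\tilde F_k=AF_k$ and $\|J_kd_k\|=\|Ad_k\|$, the matrix $D_k$ and the Cauchy step are unchanged. Keeping the same $\alpha_k$, so are $\bar p_k=\alpha_kp$ and $I_k$.

Let $\tilde\phi$ be the new model along the dogleg line. The vector $\tilde F_k+J_kp_c$ is orthogonal to $J_kp_c$, and $\tilde\phi(0)\ge e_k/4$ by (25). Hence
$$\tfrac12(\tilde\phi^2)'(1)=(1-\alpha_k)\big[(1-\alpha_k)\|\tilde F_k\|^2-\tilde\phi(0)^2\big]<0 .$$
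So $\gamma_k$ is again the right endpoint of $I_k$, and the trial step is unchanged. By Lemma 3.1 it is accepted for large $k$. A tail of $\{x_k\}$ is the required sequence. □

### 4.3 Adaptive forcing terms

The implementation in [3] uses the second choice of Eisenstat and Walker [10], namely $\eta_0=0.9$ and $\eta_k=0.9(e_k/e_{k-1})^2$, with safeguards that can only increase it. With this choice a blocked iteration can reset the forcing term to a value of order one. The next theorem shows that such resets can recur forever.

**Theorem 4.3** *Let $q>0$ and $\eta_0\in(0,1)$, and let $\psi:(0,1]\to(0,1)$ be nondecreasing. Apply the method to (23), with $m=1$, $\alpha_k=1-e_k^q$, and any forcing rule such that $\eta_k\ge\psi(e_k/e_{k-1})$ for $k\ge1$. There are starting points arbitrarily close to $x^*$, and steps satisfying (3), for which*
$$ce_k\le e_{k+1}\le\tfrac34e_k\qquad\text{for all }k.$$

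**Proof.** Let $K=\lceil4/q\rceil$, and define
$$\xi_0=\min\{\tfrac14,\eta_0,\psi(\tfrac14)\},\qquad\xi_{j+1}=\min\{\xi_j,\psi(\xi_j/3)\}.$$
Write $z=e_k^{\ell_k}$ at iteration $k$, and start with $\ell_0=2$ and $e_0$ small. Take a step of type (b) if $\ell_k\ge3$, and of type (a) otherwise. Use $\xi=\xi_j$, where $j$ is the number of consecutive steps of type (a) immediately preceding iteration $k$.

We show by induction that $j\le K$ and $5/4\le\ell_k\le4+q$. The lower bound on $\ell_k$ gives (24). The lower bounds on $e_k/e_{k-1}$ in Lemma 4.1 give $\xi_j\le\eta_k$. The other hypotheses of that lemma hold for small $e_0$, because $\xi\ge\xi_K$ and because $\sqrt z\le e_k^{3/2}$ when $\ell_k\ge3$.

Up to errors $O(1/a_k)$, a step of type (a) gives $\ell_{k+1}=\ell_k+q$ and a step of type (b) gives $\ell_{k+1}=\ell_k/2$. So the bounds on $\ell_k$ persist. Each step of type (a) raises $\ell_k$ by at least $q/2$, so after $K$ consecutive such steps $\ell_k>3$. This completes the induction, and the theorem holds with $c=\xi_K/3$. □

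The shape of the trust-region is responsible for this behaviour. Take $G_k=I$ on the same problem, with $e_0$ small. Then $\bar p_k$ lies in the trust-region and the projection does not increase $\|F\|$, so $e_{k+1}\le(\eta_k+e_k^q)e_k$. The rule $\eta_{k+1}=0.9(e_{k+1}/e_k)^2$ then gives $\eta_k\to0$. Convergence is thus superlinear for every choice of the inexact steps.

## 5 Final remarks

For the elliptical inexact dogleg method with the rules (5) and (6), we have found the worst-case R-order at nonsingular boundary solutions when the forcing term and the step back are powers of the residual. Below the threshold $q=2t(1+t)$ the bounds cost nothing asymptotically, and the hypothesis on the scaled Newton steps holds automatically. Above it, the order follows a devil's staircase and tends to $1$ as the number of active bounds grows.

Two remedies follow under Assumptions 1 and 2. If $\eta_k\to0$, one can tie the step back to the forcing term as in (15). Alternatively, one can keep the step back of [3] and cap the forcing term by $\|F_k\|^{1/2}$, which gives Q-order at least $3/2$ by Theorem 3.2(ii).

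The results describe the worst case over all steps allowed by (3). They do not say how often a particular Krylov solver produces blocked iterations, and we report no numerical experiments. We have also not determined the Q-order at the threshold itself, or the worst case when the Cauchy step is computed without the safeguard in (5).
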